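# Model-free conditional screening without the linearity condition at a nearly minimax sample size

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Conditional screening searches $p$ candidate predictors when other predictors $\mathbf W$ are already known to matter. Huo, Wen, and Yu (2020) established sure screening for conditional forward trace pursuit based on sliced inverse regression. They assumed normal predictors with a common covariance matrix across the cells of $\mathbf W$, a trace signal of order at least $n^{-b_0}$, $\log p=O(n^{b_1})$, $O(n^{b_2})$ active predictors, and $2b_0+b_1+2b_2<1$. We keep their signal condition and propose a randomised, polynomial-time version of trace pursuit. Within each cell, we require that unit projections of the predictors have variances bounded below and fourth central moments bounded above. If the cells have probability of order at least $n^{-b_3}$ and the slice probabilities are bounded below, the method has the sure screening property whenever $b_0+b_1+b_3<1$. Normality, linear conditional means and a common covariance matrix are not needed. A lower bound shows that this range cannot be enlarged by any rule that retains at most $\sqrt p$ predictors.

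**KEYWORDS** Conditional screening; trace pursuit; linearity condition; sufficient dimension reduction; minimax lower bound

**2010 MATHEMATICS SUBJECT CLASSIFICATION** 62G05

## 1. Introduction

When predictors far outnumber observations, an analysis usually begins by discarding most of them. Fan and Lv (2008) introduced the *sure screening property*, which asks that all important predictors survive this step with probability tending to one. Marginal rankings can overlook a predictor whose effect is cancelled by correlation. Wang (2009) addressed this through forward regression, and Barut, Fan, and Verhasselt (2016) through conditioning on predictors known to be important. Both work within a specified regression model.

Sliced inverse regression (SIR; Li 1991) leads to model-free counterparts. Jiang and Liu (2014) studied stepwise selection under a normal inverse model, and Yu, Dong, and Zhu (2016) proposed forward trace pursuit. Huo, Wen, and Yu (2020) combined trace pursuit with partial sufficient dimension reduction, which stratifies the data into cells according to the known predictors. Their signal condition says that, whenever a working set omits an active predictor, some omitted active predictor raises the SIR trace by at least $\delta\asymp n^{-b_0}$. Their Theorem 3.2 gives sure screening for normal predictors with $\log p=O(n^{b_1})$ and $O(n^{b_2})$ active predictors, provided that

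$$2b_0+b_1+2b_2<1. \tag{1}$$

Yu et al. (2016) have the same restriction. It excludes all signals with $b_0\ge 1/2$.

Weaker signals can be handled when the underlying regression is sparse. Optimal or nearly optimal results are available for sparse linear models (Somani, Gupta, Jain, and Netrapalli 2018; Chen, Li, Tian, and Zhu 2026), for single index models with independent normal predictors (Neykov, Lin, and Liu 2016), and for sparse SIR under the linearity condition (Lin, Zhao, and Liu 2019). Work that allows a misspecified or nonsparse regression, such as Bühlmann and van de Geer (2015) and Ing (2020), places sparsity or summability conditions on the coefficients of the best linear predictor.

In conditional screening this structure is easily lost. An inactive predictor can have a nonzero coefficient because it depends nonlinearly on the active ones, or because it carries information about the known predictors within a cell. All $p$ coefficients may then be nonzero, although the active set is small. A forward search may take about $1/\delta$ steps in this situation. The usual ways of controlling so many data-dependent steps, by uniform deviation bounds or by sample splitting, call for $n\gtrsim\delta^{-2}\log p$.

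We show that a sample size of nearly $\delta^{-1}\log p$ is enough. Assume the signal condition, and suppose that within each cell the unit projections of the predictors have variances bounded below and fourth central moments bounded above. Let the slice probabilities be bounded below, and let each cell have probability at least $\rho$. Then a randomised version of trace pursuit achieves sure screening when

$$n\rho\delta\ \ge\ \exp\{C(\log n)^{1/2}\}\,\log p .$$

Conversely, in the worst case $n\rho\delta$ must be at least of order $\log p$ for any rule retaining at most $\sqrt p$ predictors. With $\rho\asymp n^{-b_3}$, restriction (1) is thus replaced by the sharp range $b_0+b_1+b_3<1$. To our knowledge, no earlier result reaches this range under this signal condition without a sparse or nearly sparse regression.

The method builds on several known ideas. Optimising over independent inclusion probabilities is the multilinear relaxation of Calinescu, Chekuri, Pál, and Vondrák (2011). Balkanski and Singer (2018) and Chekuri and Quanrud (2019) maximised submodular functions in few adaptive rounds. The closest algorithm is that of Qian and Singer (2019), which selects regressors in logarithmically many rounds. It guarantees a fraction of the optimal objective value, and this does not ensure that each weak predictor is kept. Randomised selection also appears in Meinshausen and Bühlmann (2010). Our main new ingredient is an update with a rising threshold. After logarithmically many rounds, *every* predictor is either included with probability one or has a small expected gain.

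Section 2 sets up the partial SIR trace. Section 3 presents the method, its screening property and the lower bound. Section 4 gives two examples, and Section 5 concludes. Proofs are collected in the Appendix.

## 2. Partial sufficient dimension reduction

Let $Y$ be the response, $\mathbf X\in\mathbb R^p$ the candidate predictors and $\mathbf W\in\mathbb R^q$ the known predictors. We observe $n\ge3$ independent copies of $(Y,\mathbf X,\mathbf W)$, and $p\ge2$. Put $\mathcal I=\{1,\dots,p\}$. The active set $\mathcal A$, assumed nonempty, is the smallest index set with

$$Y\perp\!\!\!\perp\mathbf X_{\mathcal A^c}\mid(\mathbf X_{\mathcal A},\mathbf W).$$

We write $|\cdot|$ for the Euclidean norm or the cardinality, and $\|\cdot\|$ for the Frobenius norm.

A *cell* $t$ consists of a Borel set $D_t\subseteq\mathbb R^q$ and a partition of the range of $Y$ into slices $J_{t,1},\dots,J_{t,H_t}$. Let $(\mathbf X^t,Y^t)$ have the law of $(\mathbf X,Y)$ given $\mathbf W\in D_t$. Define

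$$\boldsymbol\mu_t=\mathrm E(\mathbf X^t),\quad \boldsymbol\Sigma_t=\mathrm{Var}(\mathbf X^t),\quad p_{t,h}=\Pr(Y^t\in J_{t,h}),\quad \mathbf U_{t,h}=\mathrm E(\mathbf X^t\mid Y^t\in J_{t,h})-\boldsymbol\mu_t .$$

A subscript $\mathcal F\subseteq\mathcal I$ selects the corresponding subvector or principal submatrix. For a probability distribution $Q$ on cells, the partial SIR trace is

$$\mathrm{tr}(\mathbf M_{\mathcal F})=\mathrm E_Q\Big(\sum_{h=1}^{H_t}p_{t,h}\,\mathbf U_{\mathcal F,t,h}^\top\boldsymbol\Sigma_{\mathcal F,t}^{-1}\mathbf U_{\mathcal F,t,h}\Big). \tag{2}$$

The user chooses $Q$ and can sample from it independently of the data. If $Q$ is built from a reserved part of the sample, our statements hold conditionally on that part.

The single cell $\mathbb R^q$ gives the trace of Yu et al. (2016). The levels of a categorical $\mathbf W$ give the stratification of Chiaromonte, Cook, and Li (2002). Cells formed by thresholding the coordinates of $\mathbf W$ give the discretisation of Feng, Wen, Yu, and Zhu (2013), which Huo et al. (2020) use.

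**Condition 2.1:** There are $\kappa\ge1$ and $\rho,p_0\in(0,1]$ such that, for $Q$-almost every $t$:

(a) $\mathrm{Var}(\mathbf v^\top\mathbf X^t)\ge\kappa^{-1}$ and $\mathrm E\{\mathbf v^\top(\mathbf X^t-\boldsymbol\mu_t)\}^4\le1$ for every unit vector $\mathbf v$;

(b) $\Pr(\mathbf W\in D_t)\ge\rho$, and $p_{t,h}\ge p_0$ for every $h$.

The bound 1 in part (a) is a normalisation, because rescaling $\mathbf X$ leaves (2) unchanged. Part (a) implies that the eigenvalues of $\boldsymbol\Sigma_t$ lie in $[\kappa^{-1},1]$. After rescaling, it holds under the normality and eigenvalue conditions of Huo et al. (2020).

The bound $\rho$ corresponds to their Condition 3.1(e), under which a cell holds about $n^{1-b_3}$ observations. They do not list a bound on the slice probabilities. It holds for the customary choice of a fixed number of roughly equal slices, and we display the dependence on $p_0$ throughout.

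Dropping normality and the common covariance matrix is especially relevant in the conditional problem. Suppose that $\mathbf X$ is normal with covariance $\mathrm{Var}(\mathbf X)$ in every cell of a partition of $\mathbb R^q$. The law of total variance then forces all the cell means to coincide, so $\mathbf X$ is independent of the cell label. Condition 2.1 allows the mean, the covariance and the shape of the distribution of $\mathbf X$ to change with $\mathbf W$.

## 3. Conditional screening through randomised trace pursuit

We start from the least squares form of SIR (Chen and Li 1998). Let $\mathbf e(Y^t)\in\mathbb R^{H_t}$ be the vector of slice indicators, and let $(\widetilde{\mathbf X}^t,\widetilde Y^t)$ be an independent copy of $(\mathbf X^t,Y^t)$. Put

$$\mathbf Z=(\mathbf X^t-\widetilde{\mathbf X}^t)/\sqrt2,\qquad \mathbf V=\{\mathbf e(Y^t)-\mathbf e(\widetilde Y^t)\}/\sqrt2,\qquad \mathbf C_t=\mathrm E(\mathbf Z\mathbf V^\top). \tag{3}$$

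Then $\mathrm E(\mathbf Z\mathbf Z^\top)=\boldsymbol\Sigma_t$ and $|\mathbf V|\le1$, and column $h$ of $\mathbf C_t$ is $p_{t,h}\mathbf U_{t,h}$.

Let $\mathbf B(t,\mathcal F)$ minimise $\mathrm E|\mathbf V-\mathbf B^\top\mathbf Z|^2$ over the $p\times H_t$ matrices whose rows outside $\mathcal F$ vanish. Define

$$g_t(\mathcal F)=\mathrm E|\mathbf B(t,\mathcal F)^\top\mathbf Z|^2\in[0,1],\qquad g(\mathcal F)=\mathrm E_Q\,g_t(\mathcal F),$$

$$\boldsymbol\Theta(t,\mathcal F)=(\mathbf I_p-\boldsymbol\Sigma_t)\mathbf B(t,\mathcal F)+\mathbf C_t .$$

Write $\boldsymbol\theta_k(t,\mathcal F)$ for row $k$ of $\boldsymbol\Theta(t,\mathcal F)$. For $k\in\mathcal F$ it is the regression coefficient of predictor $k$. For $k\notin\mathcal F$ it is the covariance of that predictor with the residual. Part (a) of the next proposition is a multi-response form of inequalities in Das and Kempe (2011) and Qian and Singer (2019).

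**Proposition 3.1:** *Assume Condition 2.1. Let $\mathcal F\subseteq\mathcal F'$ and $\Delta=g_t(\mathcal F')-g_t(\mathcal F)$. Put*

$$a=\sum_{k\in\mathcal F'\setminus\mathcal F}|\boldsymbol\theta_k(t,\mathcal F)|^2,\qquad a'=\sum_{k\in\mathcal F'\setminus\mathcal F}|\boldsymbol\theta_k(t,\mathcal F')|^2 .$$

*Then*

(a) $a\le\Delta\le a'\le\kappa\Delta\le\kappa^2a$;

(b) $\|\boldsymbol\Theta(t,\mathcal F')-\boldsymbol\Theta(t,\mathcal F)\|^2\le\kappa\Delta$;

(c) $\|\mathbf B(t,\mathcal F)\|^2\le\|\boldsymbol\Theta(t,\mathcal F)\|^2\le\kappa$;

(d) $p_0\{\mathrm{tr}(\mathbf M_{\mathcal F'})-\mathrm{tr}(\mathbf M_{\mathcal F})\}\le g(\mathcal F')-g(\mathcal F)\le\mathrm{tr}(\mathbf M_{\mathcal F'})-\mathrm{tr}(\mathbf M_{\mathcal F})$.

We now replace the working set by a vector $\mathbf u\in[0,1]^p$ of inclusion probabilities. The notation $\mathcal F\sim\mathbf u$ means that each index $k$ belongs to $\mathcal F$ with probability $u_k$, independently of the others. For independent $t\sim Q$ and $\mathcal F\sim\mathbf u$, define the expected fit and the *score* of predictor $k$ by

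$$\Phi(\mathbf u)=\mathrm E\,g(\mathcal F),\qquad s_k(\mathbf u)=\{\mathrm E|\boldsymbol\theta_k(t,\mathcal F)|^2\}^{1/2}.$$

**Proposition 3.2:** *Assume Condition 2.1, and let $\mathbf u\le\mathbf u'$ coordinatewise. Then*

$$\kappa^{-2}\sum_k(u_k'-u_k)s_k^2(\mathbf u)\ \le\ \Phi(\mathbf u')-\Phi(\mathbf u)\ \le\ \kappa\sum_k(u_k'-u_k)s_k^2(\mathbf u), \tag{4}$$

$$\sum_k\{s_k(\mathbf u')-s_k(\mathbf u)\}^2\le\kappa\{\Phi(\mathbf u')-\Phi(\mathbf u)\},\qquad \sum_ks_k^2(\mathbf u)\le\kappa. \tag{5}$$

The forward search raises all the inclusion probabilities simultaneously. Set

$$R=\lceil2\kappa^3\log n\rceil,\qquad \gamma=\frac{\kappa}{2\sqrt R}\le\frac12,\qquad \varepsilon=\frac1{\kappa\sqrt R}=\frac{2\gamma}{\kappa^2}.$$

Start from $\mathbf u^0=\mathbf 0$. Given a level $\lambda>0$ and estimates $\hat s_k^r\ge0$ of $s_k(\mathbf u^r)$, update by

$$u_k^{r+1}=\max\Big[u_k^r,\ \min\big\{1,\ \varepsilon\big(\log_+(\hat s_k^r/\lambda)-2\gamma r\big)\big\}\Big],\qquad r=0,\dots,R, \tag{6}$$

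where $\log_+x=\log\max(x,1)$.

The term $2\gamma r$ raises the threshold in each round. A probability can therefore increase again only if its score has grown by more than the estimation error can explain. The small slope $\varepsilon$ limits how much one increase can provoke the next. The following result makes this precise. It is deterministic and uses no signal condition.

**Theorem 3.1:** *Assume Condition 2.1 and $\lambda^2\ge\kappa/n$. Suppose that $|\hat s_k^r-s_k(\mathbf u^r)|\le\gamma\lambda/2$ for all $k$ and $0\le r\le R$. Put $\tau=3\lambda\exp(2\kappa\sqrt R)$. Then every $k$ satisfies*

$$u_k^{R+1}=1\qquad\text{or}\qquad s_k(\mathbf u^{R+1})\le\tau .$$

*Consequently, for every $\mathcal S\subseteq\mathcal I$ and for $\mathcal F\sim\mathbf u^{R+1}$,*

$$\mathrm E\{g(\mathcal F\cup\mathcal S)-g(\mathcal F)\}\le\kappa\tau^2\,\mathrm E|\mathcal S\setminus\mathcal F|. \tag{7}$$

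Since there are only logarithmically many rounds, each can use fresh data. Set

$$L=\lceil\kappa\log n\rceil,\qquad N=2\lceil8\log(np)\rceil+1,\qquad n_0=\Big\lfloor\frac n{(R+2)N}\Big\rfloor,$$

$$m=\Big\lfloor\frac{\rho n_0}{4L}\Big\rfloor,\qquad \lambda=\kappa\Big(\frac{5000R}{m}\Big)^{1/2}.$$

Form $R+2$ disjoint folds, numbered $0,\dots,R+1$, each consisting of $N$ blocks of $n_0$ observations. Given $\mathbf u$ and a fold, estimate the scores as follows.

1. For each block, draw $m$ independent pairs $(t_a,\mathcal F_a)$, with $t_a\sim Q$ and $\mathcal F_a\sim\mathbf u$ independent.

2. For each pair $(t,\mathcal F)$, take the first $2mL$ observations of the block that have $\mathbf W\in D_t$. Use (3) to turn them into $L$ batches of $m$ copies of $(\mathbf Z,\mathbf V)$. From $\mathbf B^{(0)}=\mathbf 0$, compute for $i=1,\dots,L$
$$\boldsymbol\Theta^{(i)}=\mathbf B^{(i-1)}+\frac1m\sum_{\text{batch }i}\mathbf Z\big(\mathbf V^\top-\mathbf Z^\top\mathbf B^{(i-1)}\big),\qquad \mathbf B^{(i)}=\mathbf P_{\mathcal F}\boldsymbol\Theta^{(i)}, \tag{8}$$
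where $\mathbf P_{\mathcal F}$ sets the rows outside $\mathcal F$ to zero. Put $\widehat{\boldsymbol\Theta}(t,\mathcal F)=\boldsymbol\Theta^{(L)}$. If the block has too few observations in the cell, put $\widehat{\boldsymbol\Theta}(t,\mathcal F)=\mathbf 0$.

3. In each block compute $\{m^{-1}\sum_a|\hat{\boldsymbol\theta}_k(t_a,\mathcal F_a)|^2\}^{1/2}$. Let $\hat s_k$ be the median of these $N$ values.

Recursion (8) is stochastic gradient descent for least squares; see, for example, Bach and Moulines (2013). Its random error is a sum of martingale differences, so each row stays accurate even when $|\mathcal F|$ is proportional to $m$. The median over blocks is the device of Nemirovsky and Yudin (1983), used for heavy-tailed regression by Hsu and Sabato (2016).

*Randomised conditional trace pursuit* runs (6), using fold $r$ to compute $\hat s_k^r$. It then uses the last fold to estimate the scores at $\mathbf u^{R+1}$, and returns

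$$\widehat{\mathcal A}=\{k:\hat s_k^{R+1}>\lambda\}.$$

Apart from drawing cells and checking cell membership, it takes $O(n^2p/p_0)$ arithmetic operations. Its tuning depends on $n,p,\kappa$ and $\rho$, but not on the signal strength or on $|\mathcal A|$.

The signal condition is Condition 3.1(a) of Huo et al. (2020), with a general level $\delta$.

**Condition 3.1:** For some $\delta\in(0,1]$,

$$\min_{\mathcal F:\,\mathcal A\not\subseteq\mathcal F}\ \max_{j\in\mathcal A\setminus\mathcal F}\{\mathrm{tr}(\mathbf M_{\mathcal F\cup j})-\mathrm{tr}(\mathbf M_{\mathcal F})\}\ge\delta .$$

The next proposition expresses this as a lower bound on the active coefficients in the regressions that contain $\mathcal A$. No restriction is placed on the inactive coefficients.

**Proposition 3.3:** *Assume Condition 2.1, and put $\beta^2=\min_{\mathcal F\supseteq\mathcal A}\min_{j\in\mathcal A}\mathrm E_Q|\boldsymbol\theta_j(t,\mathcal F)|^2$. If $\beta^2>0$, then Condition 3.1 holds with $\delta=\beta^2/\kappa^2$. Conversely, Condition 3.1 implies $\beta^2\ge p_0\delta$.*

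We can now state the main result.

**Theorem 3.2:** *There is an absolute constant $C_0$ with the following property. Assume Conditions 2.1 and 3.1, and suppose that*

$$n\rho\,p_0\delta\ \ge\ \exp\{C_0\kappa^{5/2}(\log n)^{1/2}\}\,\log p. \tag{9}$$

*Then, with probability at least $1-(np)^{-1}$, all of the following hold.*

(a) *$\mathcal A\subseteq\widehat{\mathcal A}$ and $|\widehat{\mathcal A}|\le n\rho/\log p$.*

(b) *At most $2\kappa/(p_0\delta)$ indices $k$ satisfy $\hat s_k^{R+1}\ge\min_{j\in\mathcal A}\hat s_j^{R+1}$.*

(c) *If in addition $\mathrm{tr}(\mathbf M_{\mathcal A})=\mathrm{tr}(\mathbf M_{\mathcal I})$, then $\widehat{\mathcal A}=\mathcal A$.*

Part (b) says that all active predictors lie among the top $2\kappa/(p_0\delta)$ in the final ranking. The extra hypothesis in (c) is the identity that Huo et al. (2020, Proposition 3.1) derive from their linearity condition. When it holds, the method selects the active set exactly.

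**Corollary 3.1:** *Let $c_1,c_2,a_0,a_1,a_2,p_0$ be fixed positive constants. Suppose that, for $Q$-almost every $t$ and every unit vector $\mathbf v$,*

$$\mathrm{Var}(\mathbf v^\top\mathbf X^t)\ge c_1,\qquad \mathrm E\{\mathbf v^\top(\mathbf X^t-\boldsymbol\mu_t)\}^4\le c_2 .$$

*Assume Condition 2.1(b) with $\rho=a_2n^{-b_3}$, Condition 3.1 with $\delta=a_0n^{-b_0}$, and $\log p\le a_1n^{b_1}$. Apply the method to $\mathbf X/(\log\log n)^{1/4}$ with $\kappa=\log\log n$. If*

$$b_0+b_1+b_3<1, \tag{10}$$

*then the conclusions of Theorem 3.2 hold with probability tending to one. In particular, $\Pr(\mathcal A\subseteq\widehat{\mathcal A})\to1$.*

Thus $c_1$ and $c_2$ need not be known, and there is no restriction on $q$ or on the number of cells.

For cells of fixed probability, (10) reads $b_0+b_1<1$, in place of (1). For shrinking cells, the argument of Huo et al. (2020) needs their error bound $|\mathcal F|(\log p/n^{1-b_3})^{1/2}$ to be smaller than $n^{-b_0}$. This requires at least $2b_0+b_1+b_3<1$, so (10) is again the wider range.

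Our last result shows that (10) cannot be relaxed. It uses a standard list version of Fano's inequality; Zhu (2026) gives a lower bound of this kind for continuous-time regression.

**Theorem 3.3:** *Let $\rho\in(0,1]$, $0<\delta\le1/2$ and $1\le d<p$. There are a cell distribution $Q$ and laws $P_1,\dots,P_p$ satisfying Conditions 2.1 and 3.1 with $\kappa=2$ and $p_0=1/2$, such that the following holds. Under $P_j$, $\mathbf X$ is normal and independent of $\mathbf W$, and $\mathcal A=\{j\}$. Every possibly randomised rule $\widetilde{\mathcal A}$ with $|\widetilde{\mathcal A}|\le d$ satisfies*

$$\min_jP_j(\mathcal A\subseteq\widetilde{\mathcal A})\le\frac{2n\rho\delta+\log2}{\log(p/d)} .$$

Take $d\le\sqrt p$ and let $p\to\infty$. The bound tends to zero if $\log p\asymp n^{b_1}$ and $b_0+b_1+b_3>1$. It is at most $1/2+o(1)$ if $n\rho\delta\le(\log p)/8$, which covers the boundary $b_0+b_1+b_3=1$ for suitable constants. For fixed $\kappa$ and $p_0$, condition (9) is therefore optimal in the worst case, up to a factor $\exp\{O(\sqrt{\log n})\}$.

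## 4. Examples

### 4.1. Nonlinear dependence and confounding

Let $\mathcal A=\{1,\dots,K\}$ and $\boldsymbol\zeta\sim N(\mathbf 0,\mathbf I_K)$. Let $\boldsymbol\xi\in\mathbb R^{p-K}$ have independent standardised coordinates with uniformly bounded fourth moments, and let $\mathbf W$ have any distribution. Take $\boldsymbol\zeta,\boldsymbol\xi,\mathbf W$ independent, and set

$$\mathbf X_{\mathcal A}=\boldsymbol\Omega^{1/2}\boldsymbol\zeta,\qquad \mathbf X_{\mathcal A^c}=\mathbf f(\mathbf W)+\boldsymbol\Gamma(\zeta_1^2-1,\dots,\zeta_K^2-1)^\top+\boldsymbol\xi .$$

Here $|\mathbf f|\le1$, $\boldsymbol\Gamma$ has operator norm at most one, and the eigenvalues of $\boldsymbol\Omega$ are bounded away from zero and infinity. The response is a function of $\mathbf X_{\mathcal A}$, $\mathbf W$ and independent noise.

In each cell, $\boldsymbol\Sigma_t$ is block diagonal, with blocks

$$\boldsymbol\Omega\qquad\text{and}\qquad\mathrm{Var}\{\mathbf f(\mathbf W)\mid\mathbf W\in D_t\}+2\boldsymbol\Gamma\boldsymbol\Gamma^\top+\mathbf I_{p-K}.$$

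The moment conditions of Corollary 3.1 hold. The trace gain of an active predictor depends on $\mathcal F$ only through $\mathcal F\cap\mathcal A$, so Condition 3.1 is the same as if the inactive predictors were absent.

On the other hand, $\boldsymbol\Sigma_t$ can vary with $t$, and $\mathrm E(\mathbf X_{\mathcal A^c}\mid\mathbf X_{\mathcal A})$ is nonlinear when $\boldsymbol\Gamma\ne\mathbf 0$. The matrix $\mathbf B(t,\mathcal I)$ need not have any zero row. Theorem 3.2 applies under (9), whereas results that rely on a sparse regression do not cover this example.

### 4.2. Many equal effects

Let $\mathbf X\sim N(\mathbf 0,\mathbf I_p)$ and $Y=\mathrm{sign}(X_1+\dots+X_K)$, with one cell and two slices. Every active predictor has trace gain $\delta=2/(\pi K)$. Hence the order $1/\delta$ in Theorem 3.2(b) cannot be reduced in general.

For $K\asymp n^b$, restriction (1) becomes $4b+b_1<1$, while (10) becomes $b+b_1<1$. The latter agrees, in its exponents, with the sample size $K\log p$ that Neykov et al. (2016) obtained for single index models with independent normal predictors.

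## 5. Conclusions

Under the trace signal condition and Condition 2.1, with fixed $\kappa$ and $p_0$, conditional sure screening is possible in polynomial time throughout the range $b_0+b_1+b_3<1$. No rule retaining at most $\sqrt p$ predictors has a wider range, even for normal predictors. In this sense, removing normality, linearity and the common covariance matrix costs nothing in the exponents.

The guarantee concerns the randomised method with the SIR kernel. We have not determined whether the original forward search with BIC attains the same range. We also do not know whether the factor $\exp\{O(\sqrt{\log n})\}$ is necessary; for sparse linear models, the results cited in Section 1 have smaller overheads. Our constants were chosen to simplify the proofs, and we report no numerical study.

## Appendix

**Proof of Proposition 3.1:** Fix $t$ and omit it from the notation in parts (a)–(c). Put $\mathbf G=\mathbf C-\boldsymbol\Sigma\mathbf B(\mathcal F)$, so that $\boldsymbol\Theta(\mathcal F)=\mathbf B(\mathcal F)+\mathbf G$. By the normal equations, the rows of $\mathbf G$ in $\mathcal F$ vanish.

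Let $\mathcal S=\mathcal F'\setminus\mathcal F$, and let $\mathbf G_{\mathcal S}$ consist of the rows of $\mathbf G$ in $\mathcal S$. Let $\mathbf T$ be the $\mathcal S\times\mathcal S$ block of $\boldsymbol\Sigma_{\mathcal F'}^{-1}$, whose eigenvalues lie in $[1,\kappa]$. By block inversion, the rows of $\mathbf B(\mathcal F')$ in $\mathcal S$ form the matrix $\mathbf T\mathbf G_{\mathcal S}$, and

$$a=\mathrm{tr}(\mathbf G_{\mathcal S}^\top\mathbf G_{\mathcal S}),\qquad \Delta=\mathrm{tr}(\mathbf G_{\mathcal S}^\top\mathbf T\mathbf G_{\mathcal S}),\qquad a'=\mathrm{tr}(\mathbf G_{\mathcal S}^\top\mathbf T^2\mathbf G_{\mathcal S}).$$

This proves (a).

Put $\mathbf D=\mathbf B(\mathcal F')-\mathbf B(\mathcal F)$. Orthogonality of nested projections gives $\Delta=\mathrm{tr}(\mathbf D^\top\boldsymbol\Sigma\mathbf D)\ge\|\mathbf D\|^2/\kappa$. Also, $\boldsymbol\Theta(\mathcal F')-\boldsymbol\Theta(\mathcal F)=(\mathbf I_p-\boldsymbol\Sigma)\mathbf D$, and $\mathbf I_p-\boldsymbol\Sigma$ has operator norm at most one. This proves (b).

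The nonzero rows of $\mathbf B(\mathcal F)$ and $\mathbf G$ are disjoint. Using (a) with $\mathcal F'=\mathcal I$,

$$\|\boldsymbol\Theta(\mathcal F)\|^2=\|\mathbf B(\mathcal F)\|^2+\|\mathbf G\|^2\le\kappa g_t(\mathcal F)+g_t(\mathcal I)-g_t(\mathcal F)\le\kappa,$$

which is (c).

Finally, write $g_t=\sum_hg_{t,h}$, where $g_{t,h}(\mathcal F)=p_{t,h}^2\mathbf U_{\mathcal F,t,h}^\top\boldsymbol\Sigma_{\mathcal F,t}^{-1}\mathbf U_{\mathcal F,t,h}$. Each $g_{t,h}$ is an explained variance and hence is nondecreasing in $\mathcal F$. Since $\mathrm{tr}(\mathbf M_{\mathcal F})=\mathrm E_Q\sum_hg_{t,h}(\mathcal F)/p_{t,h}$ and $p_0\le p_{t,h}\le1$, part (d) follows. ∎

**Proof of Proposition 3.2:** Let $\omega_1,\dots,\omega_p$ be independent uniform variables on $(0,1)$, independent of $t\sim Q$. Put $\mathcal F=\{k:\omega_k\le u_k\}$ and $\mathcal F'=\{k:\omega_k\le u_k'\}$.

Define $\sigma_k^2=\mathrm E|\boldsymbol\theta_k(t,\mathcal F\setminus k)|^2$. Proposition 3.1(a), applied to $\mathcal F\setminus k$ and $\mathcal F\cup k$, gives

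$$\sigma_k^2\le s_k^2(\mathbf u)\le\kappa^2\sigma_k^2 .$$

On the event $\{u_k<\omega_k\le u_k'\}$ we have $\mathcal F=\mathcal F\setminus k$. The set $\mathcal F\setminus k$ is independent of $\omega_k$, so

$$\mathrm E\sum_{k\in\mathcal F'\setminus\mathcal F}|\boldsymbol\theta_k(t,\mathcal F)|^2=\sum_k(u_k'-u_k)\sigma_k^2 .$$

Taking expectations in $a\le\Delta\le\kappa a$ now gives (4).

The triangle inequality in $L^2$ gives

$$\{s_k(\mathbf u')-s_k(\mathbf u)\}^2\le\mathrm E|\boldsymbol\theta_k(t,\mathcal F')-\boldsymbol\theta_k(t,\mathcal F)|^2 .$$

Summing over $k$ and using Proposition 3.1(b) proves the first inequality in (5). The second follows from Proposition 3.1(c). ∎

**Proof of Theorem 3.1:** Write $s_k^r=s_k(\mathbf u^r)$, $\Phi_r=\Phi(\mathbf u^r)$ and $x_k^r=\log_+(s_k^r/\lambda)$, and define $\hat x_k^r$ in the same way from $\hat s_k^r$. The map $s\mapsto\log_+(s/\lambda)$ is Lipschitz with constant $1/\lambda$. Hence $|\hat x_k^r-x_k^r|\le\gamma/2$ for $r\le R$.

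We first show that, for $0\le r<i\le R$,

$$(u_k^{i+1}-u_k^i)(s_k^r)^2\le\frac{\varepsilon}{4\gamma}(s_k^i-s_k^{i-1})^2. \tag{A1}$$

We may assume $u_k^{i+1}>u_k^i$, so that $u_k^i<1$. For every $l\le i-1$, the update (6) then gives

$$u_k^i\ge\varepsilon(\hat x_k^l-2\gamma l)\ge\varepsilon\{x_k^l-\gamma/2-2\gamma(i-1)\}.$$

It also gives $u_k^{i+1}\le\varepsilon(x_k^i+\gamma/2-2\gamma i)$.

Put $S=\max(\lambda,s_k^r,s_k^{i-1})$, so that $\max(x_k^r,x_k^{i-1})=\log(S/\lambda)$. Taking $l=r$ and $l=i-1$, we obtain

$$0<u_k^{i+1}-u_k^i\le\varepsilon\{x_k^i-\log(S/\lambda)-\gamma\}.$$

In particular, $s_k^i>S$. With $y=(s_k^i-S)/S$, the right side equals $\varepsilon\{\log(1+y)-\gamma\}$. Moreover,

$$\log(1+y)-\gamma\le y-\gamma\le y^2/(4\gamma).$$

Multiply by $(s_k^r)^2\le S^2$ and use $0<s_k^i-S\le s_k^i-s_k^{i-1}$. This proves (A1).

Let $E_r=\Phi_{R+1}-\Phi_r\in[0,1]$. Sum (A1) over $k$ and over $i=r+1,\dots,R$. By (5) and $\varepsilon=2\gamma/\kappa^2$,

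$$\sum_k(u_k^{R+1}-u_k^{r+1})(s_k^r)^2\le\frac{\varepsilon\kappa}{4\gamma}\sum_{i=r+1}^R(\Phi_i-\Phi_{i-1})\le\frac{E_r}{2\kappa}. \tag{A2}$$

Now apply the upper bound in (4) to $\mathbf u^r\le\mathbf u^{R+1}$, and split the increment at $\mathbf u^{r+1}$. The lower bound in (4) controls the first part, and (A2) controls the second:

$$E_r\le\kappa\sum_k(u_k^{r+1}-u_k^r)(s_k^r)^2+\frac{E_r}2\le\kappa^3(E_r-E_{r+1})+\frac{E_r}2 .$$

Therefore $E_{r+1}\le\{1-(2\kappa^3)^{-1}\}E_r$, and

$$E_R\le\exp\{-R/(2\kappa^3)\}\le1/n .$$

By (5), $|s_k^{R+1}-s_k^R|\le(\kappa/n)^{1/2}\le\lambda$ for every $k$.

Suppose that $u_k^{R+1}<1$. Then (6) gives $\hat x_k^R<1/\varepsilon+2\gamma R=2\kappa\sqrt R$. Hence

$$s_k^{R+1}\le\lambda\exp(2\kappa\sqrt R+\gamma/2)+\lambda\le\tau .$$

To obtain (7), apply the upper bound in (4) with $\mathbf u=\mathbf u^{R+1}$, and with $\mathbf u'$ equal to one on $\mathcal S$ and to $\mathbf u$ elsewhere. Only indices with $u_k<1$ contribute, and $\sum_{k\in\mathcal S}(1-u_k)=\mathrm E|\mathcal S\setminus\mathcal F|$. ∎

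**Proof of Proposition 3.3:** Suppose $\mathcal S=\mathcal A\setminus\mathcal F$ is nonempty. By Proposition 3.1(a),

$$|\mathcal S|\beta^2\le\sum_{j\in\mathcal S}\mathrm E_Q|\boldsymbol\theta_j(t,\mathcal F\cup\mathcal A)|^2\le\kappa^2\sum_{j\in\mathcal S}\mathrm E_Q|\boldsymbol\theta_j(t,\mathcal F)|^2\le\kappa^2\sum_{j\in\mathcal S}\{g(\mathcal F\cup j)-g(\mathcal F)\}.$$

Proposition 3.1(d) gives the first assertion.

Conversely, let $j\in\mathcal A\subseteq\mathcal F$. The only active index missing from $\mathcal F\setminus j$ is $j$. Proposition 3.1(a,d) and Condition 3.1 therefore give

$$\mathrm E_Q|\boldsymbol\theta_j(t,\mathcal F)|^2\ge g(\mathcal F)-g(\mathcal F\setminus j)\ge p_0\delta. \qquad ∎$$

Two lemmas control the estimated scores in the proof of Theorem 3.2.

**Lemma A.1:** *Assume Condition 2.1. Fix $t$ and $\mathcal F$ with $|\mathcal F|\le m/(26\kappa)$, where $1\le m\le n$. Run (8) on independent copies of $(\mathbf Z,\mathbf V)$. Then, for every $k\in\mathcal I$,*

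$$\mathrm E|\boldsymbol\theta_k^{(L)}-\boldsymbol\theta_k(t,\mathcal F)|^2\le27\kappa^2/m .$$

**Proof of Lemma A.1:** Write $\mathbf B=\mathbf B(t,\mathcal F)$ and $\mathbf A=(\mathbf I_p-\boldsymbol\Sigma_t)\mathbf P_{\mathcal F}$. The operator norm of $\mathbf A$ is at most $1-1/\kappa$.

Put $\mathbf D_0=-\mathbf B$ and $\mathbf D_i=\boldsymbol\Theta^{(i)}-\boldsymbol\Theta(t,\mathcal F)$ for $i\ge1$. Since $\mathbf P_{\mathcal F}\boldsymbol\Theta(t,\mathcal F)=\mathbf B$, we have $\mathbf B^{(i)}-\mathbf B=\mathbf P_{\mathcal F}\mathbf D_i$ for all $i\ge0$. Let $\boldsymbol\Xi_i$ be the batch average in (8) minus its conditional mean given the earlier batches. Then $\mathbf D_i=\mathbf A\mathbf D_{i-1}+\boldsymbol\Xi_i$, so

$$\mathbf D_i=-\mathbf A^i\mathbf B+\sum_{l=1}^i\mathbf A^{i-l}\boldsymbol\Xi_l. \tag{A3}$$

Condition 2.1(a) and (3) imply $\mathrm E(\mathbf v^\top\mathbf Z)^2\le|\mathbf v|^2$ and $\mathrm E(\mathbf v^\top\mathbf Z)^4\le2|\mathbf v|^4$. We also have $|\mathbf V|\le1$, and batch $l$ is independent of $\mathbf B^{(l-1)}$. Applying the Cauchy–Schwarz inequality to each column of $\mathbf B^{(l-1)}$, we find for deterministic $\mathbf v$ that

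$$\mathrm E|\mathbf v^\top\boldsymbol\Xi_l|^2\le\frac1m\mathrm E\big\{(\mathbf v^\top\mathbf Z)^2|\mathbf V-\mathbf B^{(l-1)\top}\mathbf Z|^2\big\}\le\frac{2|\mathbf v|^2}m\big(1+2\,\mathrm E\|\mathbf B^{(l-1)}\|^2\big). \tag{A4}$$

We prove by induction that $\mathrm E\|\mathbf P_{\mathcal F}\mathbf D_i\|^2\le2\kappa$. This holds for $i=0$ by Proposition 3.1(c). Suppose that it holds for all indices below $i$. For $l\le i$ we then have $\mathrm E\|\mathbf B^{(l-1)}\|^2\le6\kappa$, so (A4) is at most $26\kappa|\mathbf v|^2/m$.

The random terms in (A3) are orthogonal, and $\sum_{l\ge0}(1-1/\kappa)^{2l}\le\kappa$. Writing $(\cdot)_k$ for row $k$, we obtain

$$\mathrm E|(\mathbf D_i)_k|^2\le|(\mathbf A^i\mathbf B)_k|^2+26\kappa^2/m. \tag{A5}$$

Summing over $k\in\mathcal F$ gives $\mathrm E\|\mathbf P_{\mathcal F}\mathbf D_i\|^2\le\kappa+26\kappa^2|\mathcal F|/m\le2\kappa$. This completes the induction.

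Finally, $\|\mathbf A^L\mathbf B\|^2\le\kappa e^{-2L/\kappa}\le\kappa/n^2\le\kappa^2/m$. The lemma follows from (A5) with $i=L$. ∎

**Lemma A.2:** *Assume Condition 2.1 and $m\ge4$. Let $\mathbf u$ be fixed, with at most $m/(26\kappa)$ nonzero coordinates. For every $k$, the estimate from one fold satisfies*

$$\Pr\{|\hat s_k-s_k(\mathbf u)|>\gamma\lambda/2\}\le(np)^{-2}.$$

**Proof of Lemma A.2:** Consider one block, and extend it to an infinite independent sequence of observations. Let $\tilde s_k$ be the block estimate that would result if each pair $(t_a,\mathcal F_a)$ used the first $2mL$ observations in its cell from this sequence. Given the pairs, the observations used for any one pair are independent draws from its cell. Thus Lemma A.1 applies to each pair.

Put $\bar s_k^2=m^{-1}\sum_a|\boldsymbol\theta_k(t_a,\mathcal F_a)|^2$. The Euclidean triangle inequality and Lemma A.1 give

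$$\mathrm E(\tilde s_k-\bar s_k)^2\le27\kappa^2/m .$$

This step does not require the estimates for different pairs to be independent.

Write $s_k=s_k(\mathbf u)$. If $s_k>0$, then Proposition 3.1(c) gives

$$\mathrm E(\bar s_k-s_k)^2\le\frac{\mathrm{Var}(\bar s_k^2)}{s_k^2}\le\frac{\mathrm E|\boldsymbol\theta_k(t,\mathcal F)|^4}{ms_k^2}\le\frac\kappa m .$$

If $s_k=0$, then $\bar s_k=0$ almost surely. In both cases,

$$\mathrm E(\tilde s_k-s_k)^2\le(\sqrt{27}+1)^2\kappa^2/m\le39\kappa^2/m .$$

Since $(\gamma\lambda/2)^2=312.5\,\kappa^4/m$, Markov's inequality yields $\Pr(|\tilde s_k-s_k|>\gamma\lambda/2)\le1/8$.

The actual block estimate equals $\tilde s_k$ unless one of the $m$ sampled cells has fewer than $2mL$ observations in the block. Each count is binomial with mean at least $\rho n_0\ge4mL$, and $L\ge2$. By the Chernoff bound, a shortage occurs with probability at most $me^{-mL/2}\le me^{-m}\le1/8$.

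Each block is therefore inaccurate with probability at most $1/4$, independently of the others. By Hoeffding's inequality, the median is inaccurate with probability at most $e^{-N/8}\le(np)^{-2}$. ∎

**Proof of Theorem 3.2:** Put $\delta_0=p_0\delta\le1$ and $\Lambda=\kappa^{5/2}(\log n)^{1/2}\ge1$. Below, $C$ denotes absolute constants.

*Step 1: the tuning parameters.* We have $R\le3\kappa^3\log n$, $L\le2\kappa\log n$ and $N\le C\log n\log p$. Hence

$$\kappa^3R(R+2)NL\le C\Lambda^8\log p,\qquad 4\kappa\sqrt R\le7\Lambda .$$

For sufficiently large $C_0$, (9) implies $n\rho\ge64(R+2)NL$. It follows that $R+2\le n$ and

$$m\ge\frac{n\rho}{16(R+2)NL}\ge4 .$$

Also $\lambda^2\ge\kappa/n$, because $m\le n$. Increasing $C_0$ if necessary, we obtain

$$\kappa\tau^2=\frac{45000\,\kappa^3R\,e^{4\kappa\sqrt R}}{m}\le\frac{e^{C\Lambda}\log p}{n\rho}<\delta_0. \tag{A6}$$

In particular, $\sqrt{\delta_0}>3\lambda$.

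*Step 2: all folds are accurate.* Call fold $r$ accurate if

$$\max_k|\hat s_k^r-s_k(\mathbf u^r)|\le\gamma\lambda/2\ (\le\lambda/4).$$

In an accurate fold, $\hat s_k^r>\lambda$ implies $s_k(\mathbf u^r)\ge\lambda/2$. By (5), there are at most $4\kappa/\lambda^2$ such indices, and only their probabilities can increase in (6).

Suppose that folds $0,\dots,r-1$ are accurate, where $r\le R+1$. The number of nonzero coordinates of $\mathbf u^r$ is then at most

$$\frac{4\kappa(R+1)}{\lambda^2}\le\frac m{625\kappa}.$$

Conditionally on the earlier folds and random draws, Lemma A.2 applies to fold $r$. We take a union bound over the first inaccurate fold and over $k$. All folds are accurate with probability at least $1-(R+2)p(np)^{-2}\ge1-(np)^{-1}$. We work on this event from now on.

*Step 3: active predictors have inclusion probability one.* Fix any $\mathcal F$. By Condition 3.1, the indices of $\mathcal A\setminus\mathcal F$ can be added one at a time so that each addition raises the trace by at least $\delta$. Proposition 3.1(d) then gives

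$$g(\mathcal F\cup\mathcal A)-g(\mathcal F)\ge\delta_0|\mathcal A\setminus\mathcal F| .$$

Average over $\mathcal F\sim\mathbf u^{R+1}$ and compare with (7):

$$\delta_0\sum_{j\in\mathcal A}(1-u_j^{R+1})\le\kappa\tau^2\sum_{j\in\mathcal A}(1-u_j^{R+1}).$$

In view of (A6), $u_j^{R+1}=1$ for every $j\in\mathcal A$.

*Step 4: the conclusions.* Write $s_k=s_k(\mathbf u^{R+1})$. By Step 3, a set $\mathcal F\sim\mathbf u^{R+1}$ contains $\mathcal A$ almost surely. Proposition 3.3 gives $s_j\ge\sqrt{\delta_0}$ for $j\in\mathcal A$. Thus

$$\hat s_j^{R+1}\ge\sqrt{\delta_0}-\lambda/4>\lambda,$$

and $\mathcal A\subseteq\widehat{\mathcal A}$. As in Step 2, $|\widehat{\mathcal A}|\le4\kappa/\lambda^2\le m\le n\rho/\log p$. This proves (a).

An index $k$ with $\hat s_k^{R+1}\ge\min_{j\in\mathcal A}\hat s_j^{R+1}$ has

$$s_k\ge\sqrt{\delta_0}-\lambda/2\ge\tfrac56\sqrt{\delta_0}.$$

By (5), there are at most $36\kappa/(25\delta_0)\le2\kappa/\delta_0$ such indices. This proves (b).

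Under the hypothesis of (c), Proposition 3.1(d) and monotonicity give $g_t(\mathcal F)=g_t(\mathcal A)=g_t(\mathcal I)$ for all $\mathcal F\supseteq\mathcal A$ and almost every $t$. Proposition 3.1(a,b) then gives $\boldsymbol\theta_k(t,\mathcal F)=\boldsymbol\theta_k(t,\mathcal A)=\mathbf 0$ for $k\notin\mathcal A$. For these indices $s_k=0$, so $\hat s_k^{R+1}\le\lambda/4$. Hence $\widehat{\mathcal A}=\mathcal A$. ∎

**Proof of Corollary 3.1:** After rescaling, the fourth moments are at most $c_2/\log\log n$ and the variances are at least $c_1/(\log\log n)^{1/2}$. Condition 2.1(a) therefore holds with $\kappa=\log\log n$ for large $n$. The traces are unchanged. The exponential factor in (9) is $n^{o(1)}$, so (10) implies (9) for large $n$. ∎

**Proof of Theorem 3.3:** Let $W$ be uniform on $[0,1]$ and independent of $\mathbf X\sim N(\mathbf 0,\mathbf I_p/2)$. Let $Q$ be concentrated on the cell $D=[0,\rho]$, with slices $\{1\}$ and $\{-1\}$. Put $\alpha=(\pi\delta/2)^{1/2}<1$. Under $P_j$, let $Y\in\{-1,1\}$ satisfy

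$$\Pr(Y=1\mid\mathbf X,W)=\tfrac12\{1+\alpha\,\mathrm{sign}(X_j)\,I(W\in D)\}.$$

Condition 2.1 holds with $\kappa=2$ and $p_0=1/2$, and $\mathcal A=\{j\}$. Within the cell, the standardised slice means of $X_j$ are $\pm\alpha(2/\pi)^{1/2}$, and those of the other predictors vanish. Adding $j$ to any set that omits it therefore raises the trace by $2\alpha^2/\pi=\delta$. Thus Condition 3.1 holds.

Let $P_0$ be the law with $\alpha=0$. For one observation,

$$\mathrm{KL}(P_j\,\|\,P_0)\le\chi^2(P_j\,\|\,P_0)=\rho\alpha^2\le2\rho\delta .$$

Let $J$ be uniform on $\mathcal I$. Compare the experiment in which the sample is drawn from $P_J$ with the one in which it is drawn from $P_0$ independently of $J$. The divergence of the first from the second is at most $2n\rho\delta$.

Let $\eta$ and $\eta_0$ be the probabilities of $\{J\in\widetilde{\mathcal A}\}$ in the two experiments. Then $\eta_0\le d/p$, and the data processing inequality gives

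$$2n\rho\delta\ge\eta\log\frac\eta{\eta_0}+(1-\eta)\log\frac{1-\eta}{1-\eta_0}\ge\eta\log\frac pd-\log2 .$$

Since $\min_jP_j(j\in\widetilde{\mathcal A})\le\eta$, the theorem follows. ∎
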